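# Model-Free Appointed-Time Fault-Tolerant Regulation of Null-Controllable and Final-State Observable Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article asks which linear plants can be regulated within an appointed time, from arbitrary initial errors, when the states are unmeasured and the model is unknown. The plants are well-posed linear time-invariant systems with finitely many inputs and outputs, including flexible bodies with infinitely many undamped modes. One output-feedback controller is constructed for all such plants that are null controllable and final-state observable (together with any constant input bias) in a given time $\tau$. It uses no knowledge of the order, gain signs, zeros or parameter bounds. After a fixed multiple of $\tau$, the whole state stays in a ball whose radius depends on the plant, one tuning weight and the disturbance level, but not on the initial state or the bias. The control effort grows at most linearly with the initial error. The bound is recovered after every abrupt fault that preserves the two properties. Conversely, both properties are necessary for this performance, even when the exact model is available. A local, disturbance-free extension to finite-dimensional nonlinear plants is also proved.

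## 1 Introduction

A controller for a flexible hypersonic vehicle should meet a deadline, accept any initial error, tolerate sudden actuator faults and work with few sensors. Zhao and Hao [1] address these demands by combining backstepping, observers and prescribed performance control. Their design uses the nominal aerodynamic functions and a strict-feedback structure, and leaves the flexible motion inside disturbances that are assumed bounded. It accommodates a large initial error through a small scaling constant, and its fixed-time estimate deteriorates as that constant decreases.

Other methods meet some of these demands. With a known model, prescribed-time output feedback is available for all controllable and observable finite-dimensional linear systems [2], and finite-time feedback for one-dimensional heat equations [3]. Funnel control needs no model, but needs a known relative degree and stable internal dynamics [4], which elevator lift or flexible couplings can destroy. The universal controllers of Mårtensson [5] and Logemann and Mårtensson [6] are the closest in scope. They cover very large classes of linear plants, but their convergence is asymptotic. Exponential rates are known for given compact families [7, 8]. Finite-time identification has been used for reaction–diffusion equations with unknown constants [9], and recent data-driven results treat infinite-dimensional plants under informativity conditions [10, 11]. We know of no published controller that gives a deadline uniform in the initial state, under noise, for general linear plants of unknown order.

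The difficulty is that a modelling error of relative size $\varepsilon$ leaves a residual of order $\varepsilon|x(0)|$. No fixed identification accuracy or modal truncation can therefore suffice. The controller below instead probes the plant with a zero-phase copy of its own measured motion. Several ingredients have precedents: prediction by superposition of recorded trajectories and its regularization [12, 13], probing scaled to the state [14], reuse of measured outputs as inputs [15, 16], and compactly supported convolution models [17]. The new step is to show that this probe generates the required steering input through a causal filter whose norm is independent of the initial state.

The paper makes four contributions. Firstly, a model-free predictor is designed whose error does not depend on the size of the predicted motion (Theorem 1). Secondly, one controller is shown to give appointed-time fault-tolerant regulation of all well-posed plants with finitely many channels that are null controllable and final-state observable in a given time (Theorem 2). If that time is unknown, a plant-dependent settling time is still uniform in the initial state (Theorem 3). Thirdly, the two conditions are shown to be necessary for noise-tolerant appointed-time control with linear effort (Theorem 4), so a model does not enlarge the class of plants for which such control is possible. Finally, the results are applied to flexible vehicles and, locally, to nonlinear models (Theorem 5). Commands are constant and actuators are unconstrained throughout.

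## 2 Problem Formulation

### 2.1 The plant

The plant is a well-posed linear system [18] with a real Hilbert state space $X$, $m$ inputs and $p$ outputs. An initial state $x$ and an input $w\in L^2_{\rm loc}$ produce a continuous state $\varphi(t;x,w)$ and an output $\psi(x,w)\in L^2_{\rm loc}$. These maps are linear, causal and time-invariant. The map $Gw=\psi(0,w)$ multiplies Laplace transforms by a transfer function on some right half-plane [18].

Fix a slot length $\tau>0$ and **take it as the unit of time**. Write $\|\cdot\|_I$ for the $L^2$ norm on $I$, $S_s$ for the delay by $s$, and $g_s=g(s+\cdot)|_{[0,1]}$ for a window of $g$. Signals are extended by zero outside their domains. The Fourier and Laplace transforms are $\mathcal Fg$ and $\hat g$.

Let $E\subset\mathbb R^m$ be a known subspace of possible input biases, for example $\{0\}$ or $\mathbb R^m$. The following assumptions involve an **unknown** constant $\Lambda\ge1$.

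**Assumption 1.** For all $x$ and $w$,
$$\sup_{t\le1}|\varphi(t;x,w)|+\|\psi(x,w)\|_{[0,1]}\le\Lambda(|x|+\|w\|_{[0,1]}).\tag{1}$$

**Assumption 2** (null controllability). For each $x$ there is an input $w$ with $\|w\|_{[0,1]}\le\Lambda|x|$ and $\varphi(1;x,w)=0$.

**Assumption 3** (final-state observability). For each $x$ and each constant input $\beta\in E$,
$$|\varphi(1;x,\beta)|+|\beta|\le\Lambda\|\psi(x,\beta)\|_{[0,1]}.\tag{2}$$

Every well-posed system satisfies Assumption 1 for some $\Lambda$. The input of least norm in Assumption 2 is linear in $x$ and is denoted by $Nx$. Until the end of Section 3.2, $C$ denotes constants bounded by $C_0\Lambda^q$, where $C_0$ and $q$ depend only on $m$ and $p$.

The *free signals* $\mathcal Y=\{\psi(x,\beta):x\in X,\ \beta\in E\}$ form a linear space that is invariant under left shifts. By (1) and (2),
$$\|f\|_{[0,6]}\le C\|f\|_{[0,1]},\qquad f\in\mathcal Y.\tag{3}$$

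### 2.2 Actuator faults and lumped disturbances

A faulty actuator delivers $\lambda_iu_i+f_i$ in place of the command $u_i$. Nonzero factors $\lambda_i$ are absorbed into the unknown plant. The state $x$ is measured from the desired equilibrium, and $y$ is the measured regulation error. The bias faults and the unknown trim input then combine into
$$w=u+b,\qquad b\in E\text{ constant and unknown}.\tag{4}$$
More generally, a fault may replace the plant, its state and $b$ altogether.

A triple $(x,w,y)$ is a *trajectory of level $\nu$* if, for every integer $s\ge0$,
$$\sup_{t\le1}|x(s+t)-\varphi(t;x(s),w_s)|+\|y_s-\psi(x(s),w_s)\|_{[0,1]}\le\nu.\tag{5}$$
This covers bounded sensor noise and bounded matched or unmatched disturbances.

**Lemma 1.** Given a trajectory of level $\nu$, put $x^\circ=\varphi(\cdot\,;x(0),w)$ and $y^\circ=\psi(x(0),w)$. For every integer $n\ge1$,
$$\sup_{t\le n}|x-x^\circ|+\|y-y^\circ\|_{[0,n]}\le n^2\Lambda^n\nu.\tag{6}$$

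**Proof:** Let $d_k$ be the sum of the two errors on the $k$th slot, with $d_0=0$. By (1) and (5), $d_k\le\nu+\Lambda d_{k-1}$. Iterate and sum over $k\le n$. ∎

A *controller* is any causal map $y\mapsto u$ for which the loop is uniquely solvable on bounded intervals. It has the *appointed-time property at $T$* for a plant if there are $\nu_0,\rho>0$ such that
$$|x(t)|+\|w\|_{[t,t+1]}\le\rho\quad(t\ge T),\qquad \|u\|_{[0,T]}\le\rho(1+|x(0)|+|b|)\tag{7}$$
for all $x(0)$, all $b\in E$ and all sensor noises of norm at most $\nu_0$ on each unit interval.

### 2.3 Error transformation into a probe

For a record $r\in L^2(0,2;\mathbb R^p)$, define the scalar *probe*
$$v(t)=(1-t)\,\mathcal F^{-1}\big(|\mathcal Fr|\big)(t),\qquad 0\le t\le1.\tag{8}$$
The function $|\mathcal Fr|$ is even, so $v$ is real. Plancherel's theorem gives $\|v\|_{[0,1]}\le\|r\|_{[0,2]}$.

Let $\mathcal H$ be the space of bounded analytic functions $W:\{\operatorname{Re}\lambda>1\}\to\mathbb C^m$ with $W(\bar\lambda)=\overline{W(\lambda)}$, under the supremum norm. Each component $W_j$ acts as a causal filter by multiplying Laplace transforms, and
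$$\|W_jg\|_{[0,4]}\le e^4\|W\|\,\|g\|_{[0,4]}.$$
Fix a smooth $\chi\ge0$ with support in $[0,1]$ and integral one.

**Lemma 2.** Let $K_1$ and $K_2$ be linear maps of norm at most $C$ from $L^2(0,1;\mathbb R^p)$ into $L^2(0,1;\mathbb R^m)$ and $\mathbb R^m$, respectively. Put $Kg=K_1g+(K_2g)\mathbf 1_{[0,\infty)}$ and
$$a[r]=\int_0^1\chi(s)\,S_sKr_s\,ds.\tag{9}$$
For every record $r$ there is $W\in\mathcal H$ with $Wv=a[r]$ and $\|W\|\le C$.

**Proof:** If $r=0$, take $W=0$. Otherwise define
$$M(\xi)=\int\frac{|\mathcal Fr(\eta)|}{1+(\xi-\eta)^2}\,d\eta>0.$$
Since $\mathcal F^{-1}|\mathcal Fr|$ is real and even,
$$2\operatorname{Re}\hat v(1+i\xi)=\frac1{2\pi}\Big(|\mathcal Fr|*\mathcal F\big[e^{-|t|}(1-|t|)_+\big]\Big)(\xi).$$
The last transform is a positive multiple of the convolution of $(1+\xi^2)^{-1}$ with the nonnegative Fejér kernel. It therefore dominates a positive multiple of $(1+\xi^2)^{-1}$. Hence
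$$M(\xi)\le C\operatorname{Re}\hat v(1+i\xi).\tag{10}$$

Let $\lambda=1+i\xi$ and $a=a[r]$. Each component of $\widehat{Kg}(\lambda)$ has the form $\int_0^1h_\lambda(\sigma)\cdot g(\sigma)\,d\sigma$ with $\|h_\lambda\|_{[0,1]}\le C$. The corresponding component of $\hat a(\lambda)$ is
$$\int_0^1h_\lambda(\sigma)\cdot\Big[\int\chi(s)e^{-\lambda s}r(s+\sigma)\,ds\Big]d\sigma.$$
The bracket equals
$$\frac1{2\pi}\int\mathcal Fr(\eta)\,e^{i\eta\sigma}\,\hat\chi(1+i(\xi-\eta))\,d\eta.$$
Its norm is at most $CM(\xi)$, because $\chi$ is smooth. With (10), this gives $|\hat a|\le C\operatorname{Re}\hat v$ on the line $\operatorname{Re}\lambda=1$.

Both $\hat a$ and $\hat v$ are bounded and analytic on $\operatorname{Re}\lambda\ge1$, so they are the Poisson integrals of their boundary values. Thus $\operatorname{Re}\hat v>0$ and $|\hat a|\le C\operatorname{Re}\hat v$ throughout the half-plane. Take $W=\hat a/\hat v$. ∎

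### 2.4 Model-free predictor

Let $\mathcal A[\alpha,\gamma]$ be the space of real distributions $k$ supported in $[\alpha,\gamma]$ with $\|k\|:=\sup|\mathcal Fk|<\infty$. They satisfy
$$\|k*g\|_{[s,t]}\le\|k\|\,\|g\|_{[s-\gamma,t-\alpha]}.$$

**Lemma 3.** There is a scalar $k_*\in\mathcal A[4,6p]$ with $\|k_*\|\le C$ such that $f=k_**f$ on $[6p,\infty)$ for every $f\in\mathcal Y$.

**Proof:** By (3), the map $f_0\mapsto f_5$ between windows of free signals is well defined, linear and bounded. Extend it by continuity and orthogonal projection to an operator $P$ on $L^2(0,1;\mathbb R^p)$. Define $\mathcal P$ on $L^2(\mathbb R;\mathbb R^p)$ by
$$\langle\mathcal Pg,h\rangle=\int_{\mathbb R}\langle Pg_s,h_{s+5}\rangle\,ds.$$
Since $\int\|g_s\|^2ds=\|g\|^2$, we have $\|\mathcal P\|\le\|P\|$. The operator commutes with translations. It maps signals supported in $[s,t]$ to signals supported in $[s+4,t+6]$. It is therefore convolution with a matrix whose entries lie in $\mathcal A[4,6]$.

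Let $f\in\mathcal Y$, and let $h$ have compact support in $[6,\infty)$. Only $s\ge0$ contributes to $\langle\mathcal Pf,h\rangle$, and there $Pf_s=f_{s+5}$. Hence $\langle\mathcal Pf,h\rangle=\langle f,h\rangle$, so $(I-\mathcal P)f$ is supported in $[0,6]$.

Scalar convolutions commute, so we may apply the adjugate of $I-\mathcal P$, whose entries are supported in $[0,6p-6]$. It follows that $\det(I-\mathcal P)*f$ is supported in $[0,6p]$. Expanding the determinant gives $\det(I-\mathcal P)=\delta-k_*$, with $k_*\in\mathcal A[4,6p]$ and $\|k_*\|\le1+(1+\|P\|)^p$. ∎

The design has one weight $\mu\ge0$. Given a residual $R\ge0$ on a normed space of filters, a *$\mu$-minimizer* is defined as follows.

- For $\mu>0$, it is a filter for which $R+\mu\|\cdot\|$ is within $\mu$ of its infimum.
- For $\mu=0$, it is a filter with $R=0$ whose norm is within $1$ of the infimum over such filters. If there is no such filter, it is zero.

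Any fixed selection may be used. The case $\mu=0$ is considered only with $\nu=0$. Put $\Theta=1+\nu/\mu$, with $\Theta=1$ in that case, so that always $\nu\le\mu\Theta$. The definition gives the following comparison rule.

**(R)** If some filter has residual at most $C\mu\Theta^i$ and norm at most $C$, then every $\mu$-minimizer has residual at most $C\mu\Theta^i$ and norm at most $C\Theta^i$.

Put $L=6p+1$. Given a record $r$ on $[0,L]$, the predictor takes a $\mu$-minimizer $k\in\mathcal A[4,6p]$ of $\|r-k*r\|_{[6p,L]}$. Its *forecast* is $k*r$ on $[L,L+4]$, which uses only recorded values.

**Theorem 1.** Under Assumptions 1 and 3, if $f\in\mathcal Y$ and $\|r-f\|_{[0,L]}\le C\nu$, then
$$\|f-k*r\|_{[L,L+4]}\le C\mu\Theta^2.\tag{11}$$

**Proof:** The filter $k_*$ has residual at most $C\nu$. By (R), $k$ has residual at most $C\mu\Theta$ and norm at most $C\Theta$. Thus $g=f-k*f$ satisfies
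$$\|g\|_{[6p,L]}\le C\mu\Theta+C(1+\|k\|)\nu\le C\mu\Theta^2.$$

Write $f=\psi(x,\beta)$, and let $j_\varepsilon$ be a mollifier supported in $[-\varepsilon,0]$. The function $h=j_\varepsilon-j_\varepsilon*k$ is smooth and supported in $[-\varepsilon,6p]$. By linearity and time invariance,
$$(j_\varepsilon*g)(6p+\cdot)=\psi\Big(\int h(\sigma)\varphi(6p-\sigma;x,\beta)\,d\sigma,\ \beta\!\int\! h\Big)\in\mathcal Y.$$
Apply (3) and let $\varepsilon\to0$. This gives $\|g\|_{[L,L+4]}\le C\|g\|_{[6p,L]}$, with $C$ independent of $k$. Finally, $f-k*r=g+k*(f-r)$, and the last term has norm at most $C\Theta\nu$ on $[L,L+4]$. ∎

## 3 Main Results

### 3.1 Controller Design

The controller repeats a cycle of
$$T=(m+1)(6p+5)$$
slots. Between cycles it stores only a trim estimate $c\in E$, initially zero. Measure time from the start of the current cycle, and put $t_j=L+j(L+4)$ for $0\le j\le m$. Then $T=t_m+4$. Let $e_1,\dots,e_m$ be the unit vectors of $\mathbb R^m$.

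**Step 1.** On each interval $[t_j-L,t_j]$, apply $u=c$ and record $y$. Let $\tilde f^j$ be the resulting forecast, shifted to $[0,4]$. Form the probe $v$ from $r=y|_{[0,2]}$ by (8).

**Step 2.** For $1\le j\le m$, apply $u(t_{j-1}+t)=c+e_jv(t)$ for $0\le t\le4$. Store
$$\tilde g^j=y(t_{j-1}+\cdot)-\tilde f^{j-1}\quad\text{on }[0,4].$$

**Step 3.** Call $W\in\mathcal H$ *admissible* if $Wv$ equals a constant $\kappa\in E$ on $[3,4]$. At time $t_m$, take a $\mu$-minimizer, among admissible filters, of
$$R(W)=\Big\|\tilde f^m+\sum_{j=1}^mW_j\tilde g^j\Big\|_{[3,4]}.\tag{12}$$

**Step 4.** Apply $u(t_m+t)=c+(Wv)(t)$ for $0\le t\le4$. Replace $c$ by $c+\kappa$ and start the next cycle.

This law depends only on $m,p,E,\tau$ and $\mu$. The input on each slot is determined by earlier measurements, so the loop is uniquely solvable. The minimizations are convex but infinite-dimensional, and their computation time is not modelled.

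### 3.2 Stability Analysis

Consider one cycle and put $\beta=c+b\in E$. Let $x^\circ,y^\circ$ be the undisturbed trajectory of Lemma 1 for the input actually applied. Put $f^j=\psi(x^\circ(t_j),\beta)$. If a filter $W$ is used in Step 4, then $y^\circ(t_m+\cdot)=f^m+G(Wv)$ on $[0,4]$.

**Lemma 4.** There is an admissible $W^*$ with $\|W^*\|\le C$ and $\|f^m+G(W^*v)\|_{[3,4]}\le C\nu$.

**Proof:** We cancel the initial error and the probes separately, and then superpose.

*The initial error.* For $f=\psi(x,\beta')\in\mathcal Y$, set
$$K_1f_0=N\varphi(t_m;x,\beta'),\qquad K_2f_0=-\beta'.$$
By (1) and (2), these maps are well defined and have norm at most $C$. Extend them to $L^2(0,1;\mathbb R^p)$ by continuity and orthogonal projection, so that $K_2$ still takes values in $E$. Every signal (9) is then a constant in $E$ on $[2,\infty)$.

Now take $f=\psi(x(0),\beta)$ and $s\in[0,1]$. Time invariance gives
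$$Kf_s=N\varphi(t_m+s;x(0),\beta)-\beta.$$
Start the plant at $\varphi(t_m;x(0),\beta)$ with the input $\beta+S_sKf_s$. This input equals $\beta$ until time $s$, steers the state to zero during $[s,s+1]$, and vanishes afterwards. Averaging with weight $\chi$ shows that the input $\beta+a[f]$ gives zero output on $[2,\infty)$.

By Lemma 1, $\|r-f\|_{[0,2]}\le C\nu$. The input $\beta+a[r]$ therefore gives an output of norm at most $C\nu$ on $[3,4]$. By Lemma 2, $a[r]=W^{(0)}v$ with $\|W^{(0)}\|\le C$.

*The $j$th probe.* Decompose $v=\int_{-1}^1S_sv_s\,ds$, and define
$$K^{(j)}g=N\varphi(t_m-t_{j-1}+1;0,e_jg),\qquad a^{(j)}=\int_{-1}^1S_{s+1}K^{(j)}v_s\,ds.$$
The piece $e_jv_s$ of the probe starts at time $t_{j-1}+s$. The input $K^{(j)}v_s$, started at time $t_m+s+1$, returns its contribution to the state to zero in one slot. Hence $a^{(j)}$ is supported in $[0,3]$ and, applied from $t_m$, cancels the whole probe by time $t_m+3$.

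For $\sigma\in[0,1]$ we have $\int_{-1}^1e^{-\lambda s}v(s+\sigma)\,ds=e^{\lambda\sigma}\hat v(\lambda)$. Consequently $a^{(j)}=W^{(j)}v$, where
$$W^{(j)}(\lambda)=\int_0^1e^{-\lambda t}\big(K^{(j)}e^{\lambda(\cdot-1)}\big)(t)\,dt$$
and $K^{(j)}$ is complexified. This function is entire, and is bounded by $\|K^{(j)}\|\le C$ on $\operatorname{Re}\lambda\ge0$.

The sum $W^*=W^{(0)}+\dots+W^{(m)}$ has the required properties. ∎

**Theorem 2.** Let $\mu>0$ and $\nu\ge0$, or let $\mu=\nu=0$. Apply the controller of Section 3.1 to any plant satisfying Assumptions 1–3. For every $x(0)\in X$, every $b\in E$ and every closed-loop trajectory of level $\nu$, the following statements hold.

1. For all $t\ge T$,
$$|x(t)|+\|w\|_{[t,t+1]}+\|y\|_{[t,t+1]}\le C\mu\Theta^6.\tag{13}$$
In particular, the bound is $C\mu$ if $\nu\le\mu$, and zero if $\mu=\nu=0$.

2. The transient satisfies
$$\sup_{t\le T}|x(t)|+\|w\|_{[0,T]}+\|y\|_{[0,T]}\le C\Theta^2(|x(0)|+|b|+\nu).$$

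3. Suppose that the last fault occurs at an unknown time $t_f$ and leaves a plant satisfying Assumptions 1–3, with any state and any bias in $E$. Then (13) holds for that plant for all $t\ge t_f+2T$, whatever happened before $t_f$.

The constant $C$ depends on the plant only through $\Lambda$, and not otherwise on its dimension.

**Proof:** Consider one cycle. On each interval of Step 1, $y^\circ$ is a segment of a free signal. Lemma 1 and Theorem 1 give
$$\|\tilde f^j-f^j\|_{[0,4]}\le C\mu\Theta^2.$$
During Step 2, $y^\circ(t_{j-1}+\cdot)=f^{j-1}+G(e_jv)$. Hence also
$$\|\tilde g^j-G(e_jv)\|_{[0,4]}\le C\mu\Theta^2.$$

Scalar filters commute with $G$, as is seen from the Laplace transforms. Thus $G(Wv)=\sum_jW_jG(e_jv)$. By causality, every $W\in\mathcal H$ satisfies
$$\Big|R(W)-\|f^m+G(Wv)\|_{[3,4]}\Big|\le C(1+\|W\|)\mu\Theta^2.\tag{14}$$

Lemma 4 and (14) give $R(W^*)\le C\mu\Theta^2$. By (R), the selected filter has $R(W)\le C\mu\Theta^2$ and $\|W\|\le C\Theta^2$. A second use of (14) yields
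$$\|y^\circ\|_{[T-1,T]}\le C\mu\Theta^4.$$
On this last slot the plant input is the constant $\beta+\kappa\in E$. Assumption 3 and Lemma 1 therefore give
$$|x(T)|+|\beta+\kappa|\le C\mu\Theta^4.\tag{15}$$

Moreover, $\|v\|_{[0,1]}\le\|y\|_{[0,2]}\le C(|x(0)|+|\beta|+\nu)$ and $\|Wv\|_{[0,4]}\le C\Theta^2\|v\|_{[0,1]}$. By (1) and Lemma 1,
$$\sup_{t\le T}|x(t)|+\|w\|_{[0,T]}+\|y\|_{[0,T]}\le C\Theta^2(|x(0)|+|\beta|+\nu).\tag{16}$$

In the first cycle $\beta=b$, which proves statement 2. Every later cycle starts from data bounded by (15), so (16) proves statement 1. Both estimates hold for every value of $c$ and every state at the start of a cycle. A complete cycle lies in $[t_f,t_f+2T]$, which proves statement 3. ∎

### 3.3 Unknown control time

For plants with delays or finite propagation speed, a valid slot length may be unknown. It can be found online, at the price of the assigned deadline and the linear effort bound.

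**Theorem 3.** Fix a unit of time. There is a controller depending only on $m,p,E$ with the following property. For every plant satisfying Assumptions 1–3 for some slot length, and every $\nu\ge0$, there are $T_*,\rho<\infty$ such that all closed-loop trajectories of level $\nu$ satisfy
$$|x(t)|+\|w\|_{[t,t+1]}\le\rho,\qquad t\ge T_*.$$
Neither $T_*$ nor $\rho$ depends on $x(0)$ or $b$.

**Proof:** In stage $j=0,1,\dots$, run cycles with $\mu=1$ and $\tau=2^j$. Test every cycle of the stage except its first. The test is passed if $\|y\|+\|u-c\|\le e^{\tau^2}$ over the cycle. On failure, move to the next stage, keeping the updated trim estimate.

Below, bounds may depend on the plant and $\nu$, but not on $x(0)$ or $b$. Let the integer $n$ be a valid slot length. For $\tau=2^j\ge n$, the assumptions hold with $\Lambda\le e^{D\tau}$ for some $D$. By Lemma 1, the disturbance level for slot length $\tau$ also grows at most exponentially in $\tau$. By (15) and (16), so does the tested quantity. Hence there is a stage $J$, independent of $x(0)$ and $b$, that is never left if it is reached.

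Call a cycle *good* if it is tested and passes. At most $2J+2$ cycles are not good, and all cycle durations are bounded.

During $n$ consecutive good cycles, the norms of $y$ and $u-c$ are bounded, and so are the increments $\kappa$. The input $w$ thus differs by a signal of bounded norm from its initial constant value in $E$. Such a run lasts at least $n$ time units. Assumptions 1 and 3 and Lemma 1 then bound $|x|+|c+b|$ at its end.

Next, any cycle that starts with $|x|+|c+b|$ bounded has bounded signals and bounded final data, even if its slot length is not valid. Indeed, comparison with the zero filter bounds the norm of every selected filter in terms of the recorded data.

Each cycle after the first $(2J+3)n$ is immediately preceded by $2J+3$ blocks of $n$ cycles. At least one of these blocks is entirely good. At most $(2J+3)n$ applications of the preceding paragraph now give the claim. ∎

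### 3.4 Necessity

**Theorem 4.**

1. Suppose that some controller, possibly designed from the exact model, has the appointed-time property at $T$ for a well-posed plant. Then Assumptions 2 and 3 hold for every slot length $\tau>T$. The controller of Section 3.1, with any $\mu>0$, therefore has the property at $(m+1)(6p+5)\tau$.

2. Let $m=p=1$ and $E=\{0\}$. Suppose that one controller has the appointed-time property at $T$ for all controllable and observable plants of order at most two. On the plant $\dot x=u$, $y=x+n$, $x(0)=0$, it cannot satisfy $\|u\|_{[0,T]}\le D(1+\|n\|_{[0,T]})$ for all noises $n$ with a fixed $D$.

Statement 2 shows that a superlinear dependence on $\nu$ in the transient bound of Theorem 2 is unavoidable. The exponents there are not claimed to be optimal.

**Proof:** For statement 1, let $u^\ell$ be the input generated from the initial state $\ell x$, without bias or noise. By (7), $u^\ell/\ell$ is bounded in $L^2(0,T)$, and $\varphi(T;x,u^\ell/\ell)\to0$ as $\ell\to\infty$. A weak limit point is a null control of norm at most $\rho|x|$. This gives Assumption 2.

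Let $(u,y)$ be the closed-loop signals for zero initial state, bias and noise. Take $(x,\beta)$ with $\|\psi(x,\beta)\|_{[0,\tau]}\le\nu_0$. The same $(u,y)$ solve the loop on $[0,\tau]$ for the initial state $x$, the bias $\beta$ and the noise $-\psi(x,\beta)\mathbf 1_{[0,\tau]}$. Subtracting the two solutions and using (7) gives
$$|\varphi(\tau;x,\beta)|\le2\rho,\qquad |\beta|\min\{1,\tau-T\}^{1/2}\le2\rho.$$
Scaling $(x,\beta)$ gives Assumption 3. Theorem 2 gives the last assertion.

For statement 2, consider
$$\dot x_1=u,\qquad\dot x_2=x_2+\varepsilon u,\qquad y=x_1+x_2,\qquad x(0)=(0,\ell),$$
with $\varepsilon>0$. All norms are over $[0,T]$. Since $x_2(T)$ stays bounded as $\ell\to\infty$, we have $\ell\le D_1\varepsilon\|u\|$ for large $\ell$, where $D_1$ depends only on $T$.

The same $(u,y)$ solve the integrator loop with noise $n=x_2$. For large $\ell$, this noise satisfies $\|n\|\le D_2\varepsilon\|u\|$, with $D_2$ depending only on $T$. Choose $\varepsilon<1/(2DD_2)$. The proposed bound then gives $\|u\|\le2D$, which is false for large $\ell$. ∎

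## 4 Application Results

### 4.1 The linearized flexible vehicle

Let $\dot x=Ax+Bw$, $y=Hx$ be the longitudinal model linearized at cruise. Keep any finite number of flexible modes, their aerodynamic couplings and the elevator lift. The inputs are the fuel equivalence ratio and the elevator deflection. Only the velocity and altitude errors are measured, so $m=p=2$. Take $E=\mathbb R^2$, and suppose that
$$(A,B)\text{ is controllable},\qquad (H,A)\text{ is observable},\qquad \begin{pmatrix}A&B\\H&0\end{pmatrix}\text{ is injective}.\tag{17}$$

The last matrix is square here, so every constant command and bias has a trim point. By the Hautus test, the system augmented with $\dot\beta=0$ is observable. Assumptions 1–3 therefore hold for every $\tau>0$. Multiplying the actuators by nonzero factors of either sign preserves (17).

For any deadline $T_s$, the choice $\tau=T_s/51$ gives (13) from time $T_s$ on. The bound covers the unmeasured flight path angle and angle of attack, and all flexible states.

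### 4.2 Infinitely many undamped modes

Consider
$$\ddot\eta_0=b_0w,\qquad\ddot\eta_i+\omega_i^2\eta_i=b_iw\quad(i\ge1),\qquad y=c_0\eta_0+\sum_{i\ge1}c_i\dot\eta_i,$$
with $E=\mathbb R$ and $|x|^2=\eta_0^2+\dot\eta_0^2+\sum_{i\ge1}(\omega_i^2\eta_i^2+\dot\eta_i^2)$. Assume that $|b_i|$ and $|c_i|$ are bounded above and away from zero. Assume also the beam-type spacing $\omega_1>0$, $\omega_{i+1}-\omega_i\ge\gamma i$ for some $\gamma>0$. All these numbers and their signs are unknown.

Imaginary exponentials with distinct frequencies whose gaps tend to infinity form a Riesz sequence in $L^2$ on every bounded interval [19]. This applies to the frequencies $\pm\omega_i$. The functions $1,t,t^2$ may be added to the sequence. Indeed, if a quadratic polynomial lies in the closed span of the exponentials, third differences with all small steps show that its expansion coefficients vanish.

The upper Riesz bound makes the control and observation operators admissible. The spacing gives $\sup_\xi\sum_i(1+|\xi-\omega_i|)^{-1}<\infty$, so the transfer function is bounded on $\operatorname{Re}\lambda\ge1$. These facts imply well-posedness [18]. The lower Riesz bound, applied to the adjoint system, gives Assumption 2 by duality.

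For a constant input $\beta$, the output is
$$c_0\Big(\eta_0+\dot\eta_0t+\tfrac12b_0\beta t^2\Big)+\sum_{i\ge1}c_i\Big(\dot\eta_i\cos\omega_it-\big(\omega_i\eta_i-b_i\beta/\omega_i\big)\sin\omega_it\Big),$$
where the modal coordinates are initial values. The lower Riesz bound controls $\beta$, and then $x$, because $\sum\omega_i^{-2}<\infty$. This gives Assumption 3.

Thus one controller regulates all these structures by any appointed time. This holds even when the initial energy lies in arbitrarily high modes, which have no natural decay.

### 4.3 Nonlinear models near trim

Consider the finite-dimensional plant $\dot x=f(x)+g(x)(u+b)$, $y=h(x)$. The functions $f,g,h$ are unknown and of class $C^2$, with $f(0)=0$ and $h(0)=0$. Take $E=\mathbb R^m$. The next result combines Theorem 2 with a standard time iteration; see [20].

**Theorem 5.** For each $T_s>0$, one controller depending only on $T_s,m,p$ has the following property. For every such disturbance-free plant whose linearization satisfies (17), and all sufficiently small $|x(0)|+|b|$, the input is square integrable on $[0,T_s]$ and $x(t)=0$ for $t\ge T_s$. The required smallness depends on the plant and $T_s$.

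**Proof:** Apply $u=0$ on $[0,T_s/2]$ and put $\varepsilon=\min\{1/2,\|y\|_{[0,T_s/2]}^{1/2}\}$. If $\varepsilon=0$, keep $u=0$. For small data, observability of the augmented linearization makes this output norm comparable with $|x(0)|+|b|$. Hence $\varepsilon$ is small and $|x(T_s/2)|+|b|\le\varepsilon$.

Put $\varepsilon_k=\varepsilon^{(5/4)^k}$. Run cycle $k=0,1,\dots$ with duration $2^{-k-2}T_s$ and weight $\mu_k=\varepsilon_k^{3/2}$.

The determinants of the controllability Gramian and the augmented observability Gramian are analytic in $\tau$ and positive for $\tau>0$. So $\Lambda$ grows at most polynomially in $1/\tau$. The constants in (15) and (16) for cycle $k$ are therefore at most $D^{k+1}$ for some $D$. For small $\varepsilon$, we have $16D^{k+1}\varepsilon_k^{1/8}<1$ for all $k$.

Suppose that cycle $k$ starts with $|x|+|c+b|\le\varepsilon_k$. While $\sup|x|+\|w\|$ over the elapsed part of the cycle is at most $\varepsilon_k^{7/8}$, the nonlinear remainders have level $O(\varepsilon_k^{7/4})$, uniformly in $k$. This is at most $\mu_k$ for small $\varepsilon$.

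If the threshold were reached, continue from that instant with the linearized plant. The resulting trajectory has level $\mu_k$. By (16), the same quantity is then at most $8D^{k+1}\varepsilon_k<\varepsilon_k^{7/8}$, a contradiction.

Thus (15) applies, and the next cycle starts with $|x|+|c+b|\le16D^{k+1}\mu_k\le\varepsilon_{k+1}$. By induction, $w\in L^2$, $x\to0$ and $c\to-b$ as $t\to T_s$. Hold the limiting value of $c$ afterwards. ∎

## 5 Conclusion

For well-posed linear time-invariant plants with finitely many inputs and outputs, noise-tolerant regulation by some deadline, from all initial errors and with linear effort, is possible exactly under null controllability and final-state observability. One model-free controller attains it, loses only a factor depending on $m$ and $p$ in the deadline, and recovers from abrupt faults that preserve these properties. Its accuracy constant depends on the plant, so it does not enforce a plant-independent performance funnel. The least possible deadline factor, actuator limits and global nonlinear extensions are not settled here.
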